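# Sharp Thresholds for Penalty-Based Bilevel Training of a Meta-Learning Model for MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** (1) Purpose: Bian, Chen, Ye and Zhang train a shared MRI regularizer and one weight per task by a bilevel penalty method. Each stage multiplies the penalty parameter by $\nu_\lambda>1$ and the tolerance on the squared gradient norm by $\nu_\delta<1$. We ask what this method retains from its training set.
(2) Methods: Scaling the regularizer up and the weights down leaves the network unchanged but shrinks the penalty. For smooth versions of the network, we control the motion of the alternating gradient iteration along this symmetry.
(3) Results: Nondegenerate bilevel solutions attract the iteration if and only if $\nu_\lambda^2\nu_\delta\ge1$. When all shared parameters are rescaled, minimizers of the validation loss alone attract it if and only if $\nu_\lambda\nu_\delta<1$. In that case, below the first threshold, every run that is bounded up to rescaling and keeps its weights away from 1 becomes stationary for the validation loss alone.
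(4) Conclusion: Tightening the inner tolerance too quickly changes the problem being solved. The published schedule lies below both thresholds.

**Keywords:** MRI reconstruction; Meta-learning; Bilevel optimization; Penalty method.

## 1. Introduction

MRI data are acquired with many sampling masks, and it is desirable to learn one image prior for all of them. Bian et al. [1] reconstruct an image in task $i$ by unrolling a descent algorithm for

$$\min_x\ f_i(x)+\kappa_i\,r(x;\theta),\qquad \kappa_i=\sigma(\omega_i),\quad i=1,\dots,N.$$

Here $f_i$ is the k-space least-squares term, $r$ is a shared convolutional regularizer and $\sigma$ is the sigmoid. To prevent overfitting, $\theta$ is meant to minimize a training loss $L$, while $\omega$ is tuned on a validation loss $V$. This bilevel problem is relaxed to

$$\min_{\theta,\omega}\ V(\theta,\omega)\quad\text{s.t.}\quad\nabla_\theta L(\theta,\omega)=0.\tag{1}$$

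It is then solved by minimizing, for increasing $\lambda$ and with increasing accuracy,

$$J=V+\tfrac\lambda2\|\nabla_\theta L\|^2.\tag{2}$$

The analysis in [1] concerns the reconstruction algorithm. We ask about the training algorithm: *does the network it returns satisfy the constraint in (1), which is its only link to the training set?*

Standard theory suggests that it does. For every schedule, limit points of the parameters at which a constraint qualification holds are Karush–Kuhn–Tucker (KKT) points of (1) [2,3]. However, the networks can converge while the parameters have no limit point. Our contributions are the following.

1. **Loss of the constraint.** If $\nu_\lambda^2\nu_\delta<1$, the training equations for the rescaled parameters lose their effect at a geometric rate, even with resampled mini-batches (Theorem A5).
2. **First threshold.** Nondegenerate solutions of (1) attract exactly when $\nu_\lambda^2\nu_\delta\ge1$ (Theorem A6).
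3. **Second threshold.** For fully scalable networks, infeasible minimizers of $V$ attract exactly when $\nu_\lambda\nu_\delta<1$ (Theorem A7). For $\nu_\lambda\nu_\delta>1$, the KKT guarantee extends from limits of parameters to limits of networks (Theorem A8).

Section 2 reviews earlier work, and Section 3 describes the results. Section 4 identifies the networks covered, Section 5 gives an example, and Section 6 concludes. Full statements and proofs are in Appendix A.

## 2. Related work

### 2.1. Penalty approaches

The training method of [1] is adapted from Mehra and Hamm [2]. Their convergence theorem follows the classical one [3, Theorem 17.2] and places no joint condition on penalty and tolerance.

Shen, Xiao and Chen [4] relate (2) to the bilevel problem under a Polyak–Łojasiewicz (PL) inequality with a uniform constant. For a fully scalable network, that constant degenerates under rescaling. They also exhibit a spurious local solution at which the gradient of the penalty vanishes. Our spurious limits are of another kind, since they are not stationary for the normalized constraint violation.

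Goyens and Grapiglia [5] obtain complexity bounds with adaptive inner tolerances, also under a PL condition. Value-function penalties [4,6] are invariant under the rescaling considered here. Attraction to infeasible points while the penalty parameter is still small is known as greediness [7]. The attraction found here persists as $\lambda\to\infty$.

### 2.2. Rescaling symmetries

It is well known that derivative norms can be changed without changing a network [8], and that rescaling a representation can shrink an optimality penalty [9]. Symmetries also give conservation laws for gradient flow [10,11]. Our identity (A2) is a law of this kind with a source term. The finite-length argument in Theorem A6 follows the Łojasiewicz method [12]. To our knowledge, the two thresholds are new.

## 3. Proposed Analysis

### 3.1. Bilevel training algorithm

Write $z=(\theta,\omega)$, $\lambda_k=\lambda_1\nu_\lambda^{k-1}$ and $\delta_k=\delta_1\nu_\delta^{k-1}$. We study Algorithm 2 of [1], continued indefinitely. Stage $k\ge1$ starts from $z_{k-1}$ and proceeds as follows.

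1. Choose training and validation batches. Let $J_k$ be (2) for these batches with $\lambda=\lambda_k$.
2. While $\|\nabla J_k\|^2>\delta_k$, perform a *sweep*: $K$ gradient steps on $J_k$ in $\theta$, then one in $\omega$.
3. Call the resulting point $z_k$.

"Iterates" include the points inside sweeps. "Fixed batches" means that all stages use the same data.

### 3.2. Normalized networks

Split $\theta=(w,v)$, and put $b_i=\log\kappa_i$ and $\rho=\|w\|$. We assume that, for some $p>0$, the losses are invariant under

$$(w,v,b)\mapsto(tw,\ v,\ b-p\log t\,\mathbf 1),\qquad t>0.\tag{3}$$

The network is *fully scalable* if $v$ is absent. In either case it is determined by its normalized parameters

$$\pi(z)=(w/\rho,\ v,\ b+p\log\rho\,\mathbf 1).$$

The functions

$$H=\rho\nabla_wL,\qquad G=\nabla_vL,\qquad \Phi=\tfrac12\|H\|^2,\qquad W=V+\tfrac\lambda2\|G\|^2$$

are invariant under (3), and

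$$J=W+P,\qquad P=\mu\Phi,\qquad\mu=\lambda/\rho^2.\tag{4}$$

Thus $W$ is the penalty function obtained by deleting the equations $\nabla_wL=0$ from (1). Those equations carry the effective penalty parameter $\mu$, which the algorithm can lower by increasing $\rho$.

We call a run *regular* if:

- its normalized iterates stay in a compact set $\mathcal K$;
- its weights $\kappa_i$ stay bounded away from 1;
- its step sizes are small enough for $\mathcal K$, in the sense of Lemma A2.

This is weaker than the usual compactness assumption on the parameters, since it allows $\rho\to\infty$ and $\kappa_i\to0$.

### 3.3. The two thresholds

Theorem A5 shows that every regular run satisfies

$$\|DW_k(\pi(z_k))\|\le C(\lambda_k^2\delta_k)^{1/4},\tag{5}$$

where $D$ is the derivative in $(w,v,b)$. For a fully scalable network, $W_k$ is just the validation loss of stage $k$.

Theorems A6 and A7 give the following classification for fixed batches, under the nondegeneracy conditions stated there. The last column concerns fully scalable networks.

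| Schedule | Local solutions of (1) | Infeasible local minimizers of $V$ |
|---|---|---|
| $\nu_\lambda^2\nu_\delta<1$ | limit of no regular run | attracting |
| $\nu_\lambda\nu_\delta<1\le\nu_\lambda^2\nu_\delta$ | attracting | attracting |
| $\nu_\lambda\nu_\delta\ge1$ | attracting | limit of no regular run |

The exponents have a simple informal explanation. The derivative of $J$ along (3) is $-2P$.

- Near a solution of (1), $P$ is of order $1/\lambda$. The stopping test detects this slope once $\sqrt\delta\ll1/\lambda$.
- Away from the feasible set, $\rho$ grows until the slope $\lambda/\rho^3$ falls to $\sqrt\delta$. At that point $\mu\approx(\lambda\delta)^{1/3}$.

## 4. Implementation

### 4.1. Feature extraction operator

In [1] the smoothed regularizer is

$$r_\varepsilon(x)=\sum_j\Big(\sqrt{\|g_j(x)\|^2+\varepsilon^2}-\varepsilon\Big),\qquad g(x)=w_l*\varphi(\cdots\varphi(w_1*x)),$$

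and the initial smoothing level $\varepsilon_0$ is learned. Each phase applies one of the updates

$$x\mapsto(I-\tau\kappa_i\nabla r_\varepsilon)(x-\alpha\nabla f_i(x)),\qquad x\mapsto x-\alpha\nabla(f_i+\kappa_ir_\varepsilon)(x).$$

Data-dependent switching and the piecewise quadratic activation of [1] can make $J$ discontinuous. We therefore prescribe the update type and the ratio $\varepsilon/\varepsilon_0$ in each phase. We also take $\varphi$ to be an analytic smoothing of ReLU, such as softplus.

Both updates involve the kernels, $\varepsilon$ and $\kappa_i$ only through $\kappa_ir_\varepsilon$. This gives two instances of (3).

- **Last layer.** Take $w=(w_l,\varepsilon_0)$ and $p=1$. The block $v$ contains the other kernels and the learned step sizes. No further change to the network is needed.
- **All layers.** Fix the step sizes $\alpha,\tau$. With a learned $s>0$, set $\varepsilon_0=s^l$ and use the activation $s^j\varphi(\cdot/s^j)$ in layer $j$. The network is then fully scalable, with $w=(w_1,\dots,w_l,s)$ and $p=l$.

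The second version keeps the homogeneity of the bias-free ReLU network, whose activation [1] alters only on $[-10^{-3},10^{-3}]$.

### 4.2. Setups

The values in [1] are $\nu_\lambda=1.001$ and $\nu_\delta=0.95$, so $\nu_\lambda^2\nu_\delta\approx0.952$. The defaults of [2] correspond to $\nu_\lambda=1.1$ and $\nu_\delta=0.81$, so $\nu_\lambda^2\nu_\delta\approx0.980$. Both schedules fall in the first row of the table.

Our results are asymptotic and do not contradict the experiments in either paper. The run in [1] uses Adam and ends after about 106 stages, and the practical method of [2] adds multiplier updates.

## 5. Example and Discussion

### 5.1. A network exhibiting all three regimes

Take one task, one real $1\times1$ kernel $w_1>0$, and one phase of the first type with $\tau=1$. The zero-filled input is consistent with the data, so the network acts on pixel values by

$$x\mapsto x-\frac{\xi_1x}{\sqrt{x^2+\xi_2^2}},\qquad\xi_1=\kappa w_1,\quad\xi_2=\varepsilon_0/w_1.$$

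Use one training image and one validation image. Let both have the noisy two-pixel input $(1,2)$, with ground truths $(1,2)-m^{tr}$ and $(1,2)-m^{val}$. Then

$$L=\tfrac12\|\Psi-m^{tr}\|^2,\qquad V=\tfrac12\|\Psi-m^{val}\|^2,\qquad\Psi=\Big(\frac{\xi_1}{\sqrt{1+\xi_2^2}},\frac{2\xi_1}{\sqrt{4+\xi_2^2}}\Big).$$

The ratio $\Psi_2/\Psi_1$ depends only on $\xi_2$ and has positive derivative. Hence $\Psi$ maps the normalized parameters diffeomorphically onto the cone $\{0<m_1<m_2<2m_1\}$.

Choose $m^{tr}$ in this cone. For each $\kappa$, the lower level has exactly one stationary point, a global minimizer with positive definite Hessian. So (1) is equivalent to the bilevel problem, and its solutions are the points with $\Psi=m^{tr}$.

Since $H$ is an invertible matrix times $\Psi-m^{tr}$, the function $\Phi$ has a nondegenerate minimum at $m^{tr}$. Thus $D\Phi\ne0$ on a punctured neighborhood of $m^{tr}$. Choose $m^{val}$ there. All hypotheses of Theorems A6 and A7 then hold. If $\nu_\lambda^2\nu_\delta<1$, estimate (5) gives $\Psi(z_k)\to m^{val}$ on every regular run, so the limit interpolates the validation image.

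### 5.2. Future work and open challenges

Regularity is a conclusion of our two attraction results, but it is a hypothesis of (5) and of the other statements about limits of networks. We have not excluded runs in which a sigmoid saturates at 1. The second threshold is proved only for fully scalable networks. Adam, multiplier updates and data-dependent switching remain open.

## 6. Conclusions

When task weights multiply a learned regularizer, the schedule of the penalty method decides which problem is solved. Stability of nondegenerate bilevel solutions requires $\delta_k$ to decay no faster than $\lambda_k^{-2}$. For fully scalable networks, excluding the validation-only fit requires it to decay no faster than $\lambda_k^{-1}$.

## Appendix A. Convergence Analysis

The standing assumptions are these.

- **(a1)** There are finitely many batch losses. Each is a nonnegative real-analytic function of $(w,v,b)\in\Omega\times\mathbb R^N$, where $\Omega$ is open, avoids $w=0$ and is stable under $w\mapsto tw$ for $t>0$.
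- **(a2)** Each batch loss is invariant under (3).
- **(a3)** The step sizes of stage $k$ lie in $[c_0h_k,h_k]$, where $h_k=h/(1+\lambda_k)$ and $c_0>0$.

Let $\mathcal M$ be the set of normalized parameters. Write $\rho_k,\mu_k,P_k$ for the values at the end of stage $k$, and put $a_k=\rho_k\sqrt{\delta_k}$. Positive constants $c,C$ never depend on $k$ or on the iterate.

Define $\bar w=w/\rho$ and $\bar\nabla f=(\rho\nabla_wf,\nabla_vf,\nabla_bf)$. For invariant $f$, differentiating (3) in the variables and in $t$ gives

$$\bar\nabla f(z)=Df(\pi(z)),\qquad\langle w,\nabla_wf\rangle=p\langle\mathbf 1,\nabla_bf\rangle.$$

If $\pi(z)$ lies in a compact set $\mathcal K$, then $c\le\rho^p\kappa_i\le C$. Since $\kappa_i<1$, it follows that $\rho\ge c$.

**Lemma A1.** *We have*

$$\bar\nabla J=\bar\nabla W+\mu\bar\nabla\Phi-2P(\bar w,0,0),\tag{A1}$$

$$\langle w,\nabla_wJ\rangle-p\langle\mathbf 1,\nabla_bJ\rangle=-2P.\tag{A2}$$

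*If $\pi(z_k)\in\mathcal K$ and $\max_i\omega_i\le\bar\omega$ at $z_k$, then*

$$\|\bar\nabla J_k(z_k)\|+P_k\le Ca_k,\tag{A3}$$

*where $C$ depends only on the losses, $\mathcal K$ and $\bar\omega$.*

*Proof.* Both identities follow from (4), the invariance of $W$ and $\Phi$, and $\rho\nabla_w\mu=-2\mu\bar w$. Since $\partial_{\omega_i}=(1-\kappa_i)\partial_{b_i}$ and $\rho\ge c$, we have $\|\bar\nabla J\|\le C\rho\|\nabla J\|$. The stopping test and (A2) give (A3). ∎

For a sweep $z^0,\dots,z^{K+1}$, put

$$\Gamma=\sum_{j<K}\|\nabla_\theta J_k(z^j)\|+\|\nabla_\omega J_k(z^K)\|.$$

The sweep has length at most $h_k\Gamma$.

**Lemma A2.** *For each compact $\mathcal K\subset\mathcal M$ there is $h(\mathcal K)>0$, independent of the schedule, such that the following holds for $h\le h(\mathcal K)$. A step starting in $\pi^{-1}(\mathcal K)$ has length at most $Ch$, and $J_k$ does not exceed its starting value along it. A sweep of such steps satisfies*

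$$\max_{j\le K}\|\nabla_\omega J_k(z^j)\|\le\Gamma,\qquad\sqrt{\delta_k}<\|\nabla J_k(z^0)\|\le2\Gamma,\qquad J_k(z^0)-J_k(z^{K+1})\ge ch_k\Gamma^2.\tag{A4}$$

*If consecutive sweeps of this kind lower $J_k$ by $\Delta$ in total, then, summing over these sweeps,*

$$\sum h_k\Gamma\le C\Delta/\sqrt{\delta_k},\qquad\sum h_k\le C\Delta/\delta_k.\tag{A5}$$

*In particular, a stage that stays in $\pi^{-1}(\mathcal K)$ terminates. If $k\ge2$ and it lowers $J_k$ by $\Delta_k$, then*

$$a_k\le\sqrt{\nu_\delta}\,a_{k-1}+C\Delta_k.\tag{A6}$$

*Proof.* Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$. On $\pi^{-1}(\mathcal K')$, a derivative of an invariant function that has order $j$ in $w$ is $O(\rho^{-j})$. Also $\rho\ge c$ there, and $\log\sigma$ has bounded derivatives. Hence $\pi$ has bounded derivative on this set, and $\|\nabla J_k\|+\|\nabla^2J_k\|\le C(1+\lambda_k)$.

For small $h$, a step therefore has length at most $Ch$ and stays in $\pi^{-1}(\mathcal K')$, where $\|\nabla^2J_k\|\le1/h_k$. By Taylor's formula, a step of size $\eta\le h_k$ along a block gradient $d$ lowers $J_k$ by at least $\eta\|d\|^2/2$. It changes $\nabla J_k$ by at most $\|d\|$.

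These two facts, the stopping test and the Cauchy–Schwarz inequality give (A4). Combining $\sum h_k\Gamma^2\le C\Delta$ with $\Gamma>\sqrt{\delta_k}/2$ gives (A5). Termination follows because $J_k\ge0$. Finally, $\rho_k-\rho_{k-1}$ is at most the length of the stage, which gives (A6). ∎

**Lemma A3.** *Every regular run satisfies $\rho_k^2\le C\lambda_k/\sqrt{\delta_k}$. If the network is fully scalable, then along the iterates $\inf\mu>0$ when $\nu_\lambda\nu_\delta\ge1$, and $\mu\to\infty$ when $\nu_\lambda\nu_\delta>1$.*

*Proof.* By (A2) and (A4), a $\theta$-step of size $\eta$ changes $\rho^2$ by

$$4\eta P-2\eta p\langle\mathbf 1,\nabla_bJ_k\rangle+\eta^2\|\nabla_wJ_k\|^2\le Ch_k(\mu+\Gamma).$$

Here we used $P\le C\mu$ and the bounded step length. An $\omega$-step leaves $\rho$ unchanged. Within one sweep the values of $\rho$ are comparable, because $\rho\ge c$ and the steps are bounded.

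Fix $M>0$, and let $\bar J$ bound $J_k$ on the iterates of stage $k$ with $\mu\le M$. We claim that every iterate of the stage satisfies

$$\rho^2\le\rho_{k-1}^2+\frac{C\lambda_k}{M}+C\bar J\Big(\frac M{\delta_k}+\frac1{\sqrt{\delta_k}}\Big),\tag{A7}$$

with $C$ independent of $M$. Consider the sweeps of the stage up to the one containing the iterate. Take the last of them that starts with $\mu>M$, if there is one. Throughout that sweep, $\rho^2\le C\lambda_k/M$. All later sweeps start with $\mu\le M$ and together lower $J_k$ by at most $\bar J$. Summing their increments with (A5) proves (A7). If there is no such sweep, sum from $z_{k-1}$.

Taking $M=\sqrt{\delta_k}$ and $\bar J=C\lambda_k$ gives $\rho_k^2\le\rho_{k-1}^2+C\lambda_k/\sqrt{\delta_k}$. The increments grow geometrically, so the first assertion follows.

In the fully scalable case we may take $\bar J=C(1+M)$. Let $x_k$ be the largest value of $1/\mu$ in stage $k$. Dividing (A7) by $\lambda_k$ gives

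$$x_k\le x_{k-1}/\nu_\lambda+C/M+C_M/(\lambda_k\delta_k).$$

So $x_k$ is bounded if $\nu_\lambda\nu_\delta\ge1$. If $\nu_\lambda\nu_\delta>1$, then $\limsup x_k\le C/M$ for every $M$. ∎

**Lemma A4.** *Consider a regular run for a fully scalable network with fixed batches. Suppose there is $V^\circ$ such that, along all sufficiently late iterates,*

$$V\ge V^\circ,\qquad\mu\ge c,\qquad(V-V^\circ+\|\bar\nabla V\|)/\mu\to0.$$

*Then $\liminf\|\bar\nabla\Phi\|=0$ along the iterates.*

*Proof.* Suppose instead that eventually $\|\bar\nabla\Phi\|\ge c_1>0$. Then $\Phi\ge c$, since $\|\bar\nabla\Phi\|\le C\|H\|$. Put

$$E=(J-V^\circ)/\mu=\Phi+(V-V^\circ)/\mu,$$

so that $c\le E\le C$ at late iterates.

By (A3), $\rho_k^3\ge c\lambda_k/\sqrt{\delta_k}\to\infty$. The quantity $E/\rho^2=(J-V^\circ)/\lambda$ increases neither during a stage nor when $\lambda$ is raised. Hence $\rho\to\infty$ along all iterates.

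Write $\bar\nabla E=(A,B)$ for the $w$ and $b$ components. The hypotheses and invariance give

$$(A,B)=\bar\nabla\Phi+o(1),\qquad\langle\bar w,A\rangle=p\langle\mathbf 1,B\rangle+o(1),\qquad\rho\nabla_wJ=\mu(A-2E\bar w).$$

A $\theta$-step therefore moves $w$ by $-\rho s'(A-2E\bar w)$, where $s'=\eta\mu/\rho^2\le h/\rho^4\to0$. It raises $\log\rho$ by at most $Cs'$. Since $\mu\ge c$, the Hessian of $E$ in $w$ is $O(\rho^{-2})$. So the step changes $E$ by

$$-s'\big(\|A\|^2-2E\langle\bar w,A\rangle\big)+O(s'^2)\le-s'\big(\|A\|^2-C\|B\|-o(1)\big).$$

Now evaluate $A$, $B$ and $s=h_k\mu/\rho^2$ at the point $z^K$ of a sweep. During the $K$ steps in $\theta$, the pair $(A,B)$ changes by $o(1)$, and each $s'$ is comparable to $s$.

The $\omega$-step keeps $\mu$ fixed and lowers $J$ by at least $ch_k\mu^2\|B\|^2$. It thus lowers $E$ by at least $cs\rho^2\|B\|^2$. The whole sweep changes $E$ by at most

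$$-s\big(c\|A\|^2+c\rho^2\|B\|^2-C\|B\|-o(1)\big)\le-c's.$$

The last inequality uses $C\|B\|\le\frac c2\rho^2\|B\|^2+O(\rho^{-2})$ and $\|A\|^2+\|B\|^2\ge c_1^2/2$.

Consequently, for some $c''>0$, the quantity $E+c''\log\rho$ does not increase over late sweeps. Raising $\lambda$ does not increase it either. This contradicts $E\ge0$ and $\rho\to\infty$. ∎

**Theorem A5.** *Every regular run, with any sequence of batches, satisfies (5). In particular, suppose that $\nu_\lambda^2\nu_\delta<1$, the batches are fixed and the network is fully scalable. Then every cluster point of $\pi(z_k)$ is a stationary point of $V$.*

*Proof.* Lemma A3 gives $a_k^2\le C\lambda_k\sqrt{\delta_k}$. By (A3),

$$\|\mu_k\bar\nabla\Phi\|^2\le C\mu_k^2\|H\|^2=2C\mu_kP_k\le C'\lambda_k\sqrt{\delta_k}/\rho_k\le C''\lambda_k\sqrt{\delta_k}.$$

Solve (A1) for $\bar\nabla W_k$, and bound the other two terms by (A3). ∎

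Call a feasible point $z^*$ of (1) *clean* if the feasible set is an analytic submanifold near $z^*$ whose tangent space at $z^*$ is the kernel of the Jacobian of $\nabla_\theta L$. This holds whenever $\nabla^2_{\theta\theta}L(z^*)$ is invertible. It also allows singular Hessians caused by further symmetries.

**Theorem A6.** *Fix the batches, let $z^*$ be a clean local solution of (1), and put $V^*=V(z^*)$. Let $h$ be sufficiently small.*

*(i) Suppose $\nu_\lambda^2\nu_\delta\ge1$. For every neighborhood $U$ of $z^*$ there is $e>0$ with the following property. If*

$$\|z_0-z^*\|\le e,\qquad J_1(z_0)\le V^*+e,\qquad\delta_1\le e,\qquad\lambda_1^2\delta_1\ge1/e,$$

*then the run stays in $U$, has finite length, and converges to a local solution of (1) with value $V^*$.*

*(ii) Suppose $\nu_\lambda^2\nu_\delta<1$. Assume that $DG$ has constant rank near $\pi(z^*)$ and that $DV\notin\operatorname{range}DG^\top$ at $\pi(z^*)$. In the fully scalable case this just means $DV\ne0$ there. Then, for all $\lambda_1$ and $\delta_1$, the point $\pi(z^*)$ is not a cluster point of $\pi(z_k)$ on any regular run. Moreover, $z^*$ has a neighborhood in which no run remains.*

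*Proof.* (i) Constants in this part do not depend on $\lambda_1$, $\delta_1$ or $e$. Choose analytic coordinates $(u,n)$ centered at $z^*$ in which the feasible set is $\{n=0\}$. Then $\nabla_\theta L=T(u,n)n$ with $T$ analytic, and $T(0,0)$ is injective by cleanness. Put

$$Q(u)=T(u,0)^\top T(u,0),\quad\zeta(u)=\partial_nV(u,0),\quad V_0(u)=V(u,0)-V^*,\quad R=\tfrac12\zeta^\top Q^{-1}\zeta.$$

On a small closed ball $\mathcal B$ around $z^*$, we have $V_0\ge0$, $Q\succeq cI$ and

$$\begin{aligned}J-V^*&=V_0+\zeta^\top n+\tfrac\lambda2n^\top Qn+O(\|n\|^2+\lambda\|n\|^3),\\ \partial_nJ&=\zeta+\lambda Qn+O(\|n\|+\lambda\|n\|^2),\\ \partial_uJ&=\nabla V_0+O(\|n\|+\lambda\|n\|^2).\end{aligned}$$

Shrink $\mathcal B$ and take $\lambda\ge1$. The second line gives $\lambda\|n\|\le C(1+\|\nabla J\|)$. The first gives $J\ge V^*$ when $\lambda\|n\|$ exceeds a constant. When $\lambda\|n\|$ is bounded, completing the square gives

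$$J-V^*+\frac R\lambda=V_0+\frac1{2\lambda}(\zeta+\lambda Qn)^\top Q^{-1}(\zeta+\lambda Qn)+O(\lambda^{-2}).$$

Hence, for a suitable $C_1$, the function $\hat J=J-V^*+R/\lambda+C_1/\lambda^2$ is nonnegative on $\mathcal B$.

The Łojasiewicz inequality (see [12]) states that an analytic $f$ with $f(0)=0$ satisfies $|f|\le C\|\nabla f\|^\gamma$ near $0$ for some $\gamma\in(1,2]$. Choose $\mathcal B$ small enough to apply it to $V_0$. If $\|\nabla J\|\le1$, then $\|n\|\le C/\lambda$, so

$$\|\nabla V_0\|+\|\zeta+\lambda Qn\|\le C(\|\nabla J\|+1/\lambda).$$

Therefore

$$\hat J\le C(\|\nabla J\|+1/\lambda)^\gamma\qquad\text{whenever }\|\nabla J\|\le1.\tag{A8}$$

For small $h$, a sweep starting in the concentric ball of half the radius stays in $\mathcal B$. Consider the run for as long as its sweeps start in that smaller ball. The hypotheses give

$$1/\lambda_k\le\sqrt{e\delta_k}\quad\text{for all }k.\tag{A9}$$

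Initially $\hat J_1(z_0)\le Ce$. At $z_k$ the penalty term in (2) is at most $C/\lambda_k$. So (A8) and (A9) give $\hat J_{k+1}(z_k)\le C\sqrt{\delta_k}$. For small $e$, all these starting values are at most 1.

By (A4), a sweep lowers $\hat J_k$ by at least $ch_k\Gamma^2-Ch_k\Gamma/\lambda_k$. Since $1/\lambda_k\le2\sqrt e\,\Gamma$, this is at least $\frac c2h_k\Gamma^2$ for small $e$. At the start of the sweep, (A8) and (A9) give $\Gamma\ge c\hat J_k^{1/\gamma}$. This also holds when $\|\nabla J_k\|>1$, because $\hat J_k\le1$.

Put $\beta=1-1/\gamma$. By concavity of $t^\beta$,

$$h_k\Gamma\le C\,\frac{\hat J_k(z^0)-\hat J_k(z^{K+1})}{\hat J_k(z^0)^{1/\gamma}}\le C'\big(\hat J_k(z^0)^\beta-\hat J_k(z^{K+1})^\beta\big).$$

The total length is thus at most $C(e^\beta+\sum_k\delta_k^{\beta/2})\le C'e^{\beta/2}$. For small $e$, induction shows that the run never leaves the smaller ball or $U$, and it converges.

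The limit is feasible because $\|n(z_k)\|\le C/\lambda_k$. Its value is $V^*$ because $V(z_k)-V^*\le\hat J_k(z_k)\to0$ and $V_0\ge0$. It is therefore a local solution.

(ii) Since $DW_k=DV+\lambda_kDG^\top G$, we have

$$\|DW_k\|\ge\operatorname{dist}(DV,\operatorname{range}DG^\top).$$

By constant rank, the right side is continuous, so it is at least some $c>0$ near $\pi(z^*)$. By (5), $\pi(z_k)$ eventually avoids this neighborhood on every regular run. A run confined to a small closed ball around $z^*$ would be regular, so no such run exists. ∎

**Theorem A7.** *Fix the batches and let the network be fully scalable. Let $S\subset\mathcal M$ be nonempty and compact, with $V=V^\circ$ and $D\Phi\ne0$ on $S$. Let $U$ be a compact neighborhood of $S$ on which $\Phi>0$, and suppose that $V>V^\circ$ and $DV\ne0$ on $U\setminus S$.*

*(i) Suppose $\nu_\lambda\nu_\delta<1$ and $h\le h(U)$. For all $\lambda_1,\delta_1$ there is $e>0$ such that every run with $\pi(z_0)\in U$ and $J_1(z_0)<V^\circ+e$ is regular, and its normalized iterates approach $S$. At $z_k$, all weights satisfy*

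$$\kappa_i\le C(\delta_k/\lambda_k^2)^{p/6}.$$

*These initial points form a nonempty open set.*

*(ii) If $\nu_\lambda\nu_\delta\ge1$, there is no regular run whose normalized iterates approach $S$.*

*Proof.* (i) Choose $\beta>0$ with $V>V^\circ+\beta$ on $\partial U$. If $\pi(z)\in U$ and $J_k(z)\le V^\circ+\beta$, then $P\le\beta$, so $\rho^2\ge c\lambda_1/\beta$. After decreasing $\beta$, this forces all $\kappa_i\le1/2$.

Put $e_k=J_k(z_{k-1})-V^\circ$. Suppose that $\pi(z_{k-1})\in U$ and $e_k\le\beta$. By Lemma A2, the normalized path of stage $k$ cannot reach $\partial U$. So (A3) applies, with constants independent of the run, and gives

$$c\mu_k\le P_k\le Ca_k=C(\lambda_k\delta_k/\mu_k)^{1/2}.$$

Hence

$$P_k\le C\mu_k\le C'(\lambda_k\delta_k)^{1/3}.\tag{A10}$$

We also have $P_k\le e_k$ and

$$e_{k+1}=e_k-\Delta_k+(\nu_\lambda-1)P_k\le\nu_\lambda e_k.\tag{A11}$$

As long as the supposition has held at all stages so far, it follows that

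$$e_{k+1}\le e+(\nu_\lambda-1)\sum_{j\ge1}\min\{\nu_\lambda^{j-1}e,\ C'(\lambda_j\delta_j)^{1/3}\}.$$

Since $\nu_\lambda\nu_\delta<1$, the right side tends to 0 with $e$ by dominated convergence. Choose $e$ to make it at most $\beta$. By induction, the run stays in $U$ and is regular.

Now (A10) and (A11) give $\sum_k\Delta_k<\infty$, so $a_k\to0$ by (A6). Since also $\mu_k\to0$, (A1) and (A3) give $DV(\pi(z_k))\to0$. Thus $\pi(z_k)$ approaches $S$, and

$$e_{k+1}=V(z_k)-V^\circ+\nu_\lambda P_k\to0.$$

Within stage $k$ we have $0\le V-V^\circ\le e_k$, so all normalized iterates approach $S$.

The bound on the weights follows from (A10) and $\kappa_i\le C\rho^{-p}$. The set of initial points is open because $e\le\beta$ excludes $\partial U$. It contains every sufficiently large rescaling of a point of $S$.

(ii) On such a run, eventually $V\ge V^\circ$. Also $V-V^\circ+\|\bar\nabla V\|\to0$, since the points of $S$ are local minimizers of $V$. Lemma A3 gives $\mu\ge c$. Lemma A4 then contradicts $D\Phi\ne0$ on $S$. ∎

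**Theorem A8.** *Fix the batches, let the network be fully scalable, and suppose $\nu_\lambda\nu_\delta>1$. Let the normalized iterates of a regular run converge to $\bar q$. Then $D\Phi(\bar q)=0$. Suppose in addition that $\|D\Phi\|\ge c\|H\|$ near $\bar q$, as holds when $DH(\bar q)$ is surjective. Then $\bar q$ satisfies the KKT conditions of (1):*

$$H(\bar q)=0,\qquad DV(\bar q)+DH(\bar q)^\top y=0\quad\text{for some }y.$$

*Proof.* Lemma A3 gives $\mu\to\infty$, so Lemma A4 applies with $V^\circ=0$. Hence $D\Phi(\bar q)=0$. Under the additional hypothesis, $H(\bar q)=0$.

That hypothesis, (A1) and (A3) give $\mu_k\|H(z_k)\|\le C(1+a_k)$ for large $k$. Since $H(z_k)\to0$, we get $P_k=o(1)(1+a_k)$. Therefore

$$\Delta_k\le V(z_{k-1})-V(z_k)+\nu_\lambda P_{k-1}=o(1)(1+a_{k-1}).$$

By (A6), $a_k\le(\sqrt{\nu_\delta}+o(1))a_{k-1}+o(1)$, so $a_k\to0$. The vectors $y_k=\mu_kH(z_k)$ are thus bounded. By (A1) and (A3), $DV+DH^\top y_k\to0$ at $\pi(z_k)$. Any cluster point of $y_k$ is the required multiplier. ∎
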